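\documentclass{article}

\usepackage{fullpage,natbib}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathcal P}
\newcommand{\mA}{\mathcal A}
\newcommand{\err}{\mathbf{err}}
\newcommand{\miss}{\mathbf{miss}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\minimize}[1]{\underset{#1}{\mathrm{minimize}}}

\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Optimal Support Identification for\\ Generalized Conditional Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gap-based safe screening identifies the support of a sparse convex problem once the duality gap is of order $\delta^2$, where $\delta$ is the distance to degeneracy. For the generalized conditional gradient method (gCGM), this takes $O(\delta^{-2})$ passes over the atoms. We show that neither the square nor nondegeneracy is needed. Suppose that all but $s$ atoms have dual slack at least $\delta_s>0$ at the optimum. We give a fully corrective gCGM that returns an exact solution and a certified active set after $\widetilde O(\delta_s^{-1/3})$ passes, and a deterministic version that takes $\widetilde O(\delta_s^{-1/2})$ passes. The loss need only be smooth and convex. The method offers atoms that are probably inactive to the restricted problem at a discount, which forces the active ones into the working set. We also prove a lower bound, on Lasso problems, for all randomized algorithms with limited memory. For $m$ atoms and memory $m^\alpha$, with $0<\alpha<1$ fixed and $m$ large, the optimal number of passes is $\Theta(\min\{s,\delta_s^{-1/3}\})$.
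\end{abstract}

\section{Introduction}
Many sparse estimation problems can be written as
\begin{equation}
\minimize{x\in\R^d}\quad F(x):=f(x)+\phi(\kappa_\mP(x)),
\label{eq:main}
\end{equation}
where $f$ is a smooth convex loss, $\kappa_\mP$ is the gauge generated by $m$ atoms, and $\phi$ is convex and nondecreasing. An iteration of the generalized conditional gradient method (gCGM) reads every atom once, in order to find the one best aligned with $-\nabla f(x)$. We call this a \emph{pass}. When $m$ is large, passes dominate the cost, and one would like to learn as early as possible which few atoms matter.

\citet{sunbach} combined gCGM with a safe screening rule, and showed that the support is identified after $O(\delta^{-2})$ passes. Here $\delta$ is the smallest dual slack of an atom outside the support. The square appears because the gap controls the gradient error only through its square root, and they observed that this makes the rule pessimistic. For degenerate problems, where $\delta=0$, the bound is void. This paper determines how many passes support identification requires, for degenerate and nondegenerate problems alike.

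\subsection{Related work}

\paragraph{Safe screening.}
Safe rules originate with \citet{elghaoui}, and rules based on the duality gap with \citet{fercoq}. \citet{sunbach} and \citet{ndiaye} turn a convergence rate for the gap into an identification time, by waiting until the gap is of order $\delta^2$. An accelerated $O(1/t^2)$ gap rate \citep{nesterov05} gives $\widetilde O(\delta^{-1})$ passes in this way. Working set methods \citep{blitz,massias} use the same dual information to choose a small set of atoms, and solve the problem restricted to it. Our method is of this type.

\paragraph{Conditional gradient methods.}
Identification times are known for away-step methods \citep{bomze,garber} and for the proximal gradient method \citep{nutini}. Close to our setting, \citet{kfw} add the $k$ best atoms at each iteration and obtain finite termination on polytopes. For convex problems, these bounds rest on strict complementarity together with strong convexity or quadratic growth. We use none of these conditions.

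\paragraph{Sampling and acceleration.}
Solving a problem on a reweighted sample of its constraints is the idea of \citet{clarkson}. \citet{akz} use it in the streaming model, with a number of passes linear in the dimension. \citet{carmon} minimize a maximum of Lipschitz convex functions to accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2/3})$ passes, by sampling from a softmax distribution that is stable inside a small ball, and they prove a matching oracle lower bound. See \citet{kos} for a counterpart in matrix games. We borrow both ideas. Without discounts, our scheme reaches objective error $\epsilon$ in $\widetilde O(\epsilon^{-1/3})$ passes. This rate is of the same nature as theirs and is not our contribution; at $\epsilon=\delta^2$ it gives only $\delta^{-2/3}$. We also use optimistic exponential weights \citep{rakhlin}, whose link to acceleration is due to \citet{wang}. Our valid discounts are dual-optimal inequalities in the sense of \citet{benamor}, generated here from sparsity alone.

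\paragraph{Lower bounds.}
Pointer chasing \citep{nw,yehudayoff,myz} is a standard source of lower bounds on passes \citep{feigenbaum}. We embed it in a Lasso problem whose active atoms form a chain, as in the worst-case quadratic of \citet{nesterov04}.

\subsection{Contributions}
Let $L$ be the smoothness constant of $f$ along the atoms, and let $R$ bound the gauge of a solution. Suppose that at most $s$ atoms have slack less than $\gamma\le LR$, and put $K=LR/\gamma$. For a nondegenerate problem, one may take $s$ to be the support size and $\gamma=\min\{\delta,LR\}$. We prove three results.
\begin{itemize}
\item A deterministic gCGM finds an \emph{exact} solution and certifies the active set in $\widetilde O(K^{1/2})$ passes. Its working set grows by $O(s)$ per pass.
\item A randomized version needs $\widetilde O(K^{1/3})$ passes. With an extra factor $m^\alpha$ in memory, $O(\alpha^{-1}\min\{s,K^{1/3}\})$ passes suffice. A returned answer is always correct.
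\item Every algorithm needs $\Omega(\min\{s,K^{1/3}\})$ passes or $\Omega(m/K)$ bits of memory, already for the Lasso. If nothing is assumed about $s$, then discarding the atoms of slack at least $\gamma$ needs $\Omega(K^{2/3})$ passes or $\Omega(m/K^2)$ bits.
\end{itemize}
The upper bounds are linearly invariant and do not depend on $d$. As is usual for fully corrective methods, we assume that problems restricted to the stored atoms are solved exactly. Proofs are deferred to the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Generalized sparse optimization}
Let $p_1,\dots,p_m\in\R^d$ be the atoms, $m\geq2$, and let $\mP$ be their convex hull. We write
\[
\kappa_\mP(x)=\min_{c\ge0}\Big\{\sum_i c_i:\sum_i c_ip_i=x\Big\},\qquad
\sigma_\mP(z)=\max_i p_i^Tz,\qquad \|z\|=\max_i|p_i^Tz|.
\]
The last quantity is a seminorm, and we measure all gradient errors with it. We call $p_i^Tz$ the \emph{score} of atom $i$ at $z$. Two assumptions are in force throughout.

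\begin{assumption}[Smoothness]
\label{ass:smooth}
The function $f:\R^d\to\R$ is convex and differentiable. For a known $L>0$,
\[
f(x+tp_i)\le f(x)+t\nabla f(x)^Tp_i+\tfrac L2t^2\qquad\text{for all $x\in\R^d$, $t\in\R$ and $i$}.
\]
\end{assumption}

\begin{assumption}[Penalty]
\label{ass:pen}
The function $\phi:\R_+\to\R\cup\{+\infty\}$ is closed, convex and nondecreasing, with $\phi(0)$ finite. Problem \eqref{eq:main} has a minimizer $x^*$ with $\kappa_\mP(x^*)\le R$, for a known $R>0$.
\end{assumption}

Assumption \ref{ass:smooth} follows from smoothness with respect to the symmetrized gauge, which is the hypothesis of \citet{sunbach}. Their growth condition $\phi(\xi)\ge\mu\xi^2-\phi_0$ supplies a value of $R$, because $F(x^*)\le F(0)$ implies $\mu\xi^2-\xi\,\sigma_\mP(-\nabla f(0))\le\phi(0)+\phi_0$ at $\xi=\kappa_\mP(x^*)$. Gauge constraints and linear penalties are also allowed here.

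We fix a decomposition $x^*=\sum_ic_i^*p_i$ that attains the gauge. Its \emph{support} is $\{i:c_i^*>0\}$. We put $F^*=F(x^*)$ and $z^*=-\nabla f(x^*)$.

\subsection{Slack and degeneracy}
\begin{definition}
The \emph{slack} of atom $i$ is $\Delta_i=\sigma_\mP(z^*)-p_i^Tz^*$. The \emph{active set} is $\mA=\{i:\Delta_i=0\}$. For $1\le s<m$, the \emph{margin} $\delta_s$ is the $(s+1)$-st smallest of $\Delta_1,\dots,\Delta_m$.
\end{definition}
Thus $\gamma\le\delta_s$ means that at most $s$ atoms have slack less than $\gamma$. The active set contains the support (Property \ref{prop:ws} below). A problem is nondegenerate when the two sets are equal, and then $\delta=\delta_{|\mA|}$. In every case, $\delta_s>0$ as soon as $s\ge|\mA|$.

\paragraph{Example: Lasso.}
For the problem $\min_u\frac12\|Au-y\|_2^2+\lambda_0\|u\|_1$, the atoms are the columns of $A$ and their negatives, $f(x)=\frac12\|x-y\|_2^2$, and $\phi(\xi)=\lambda_0\xi$. We may take $L=\max_i\|p_i\|_2^2$ and $R=\|y\|_2^2/(2\lambda_0)$. If $x^*\ne0$, then $\Delta_i=\lambda_0-p_i^T(y-x^*)$. One unused feature whose correlation with the residual is close to $\lambda_0$ makes $\delta$ arbitrarily small. For our bounds, such a feature only increases $s$ by one.

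\subsection{Working sets with discounts}
A \emph{column} is a pair $w=(p_w,\gamma_w)$ of a point $p_w\in\mP$ and a \emph{discount} $\gamma_w\in\R$. For finitely many columns with coefficients $c_w\ge0$ and $|c|:=\sum_wc_w\le R$, let
\[
x_c=\sum_wc_wp_w,\qquad G(c)=f(x_c)+\phi(|c|)-\sum_wc_w\gamma_w.
\]
A \emph{working set} $W$ is a finite nonempty set of columns. Let $V(W)$ be the minimum of $G$ over such $c$ supported on $W$. It is finite and attained, by compactness. We select a minimizer $c(W)$ by a fixed rule, and put
\[
x(W)=x_{c(W)},\qquad z(W)=-\nabla f(x(W)),\qquad \lambda(W)=\max_{w\in W}\big(p_w^Tz(W)+\gamma_w\big).
\]
A column is \emph{valid} if $\gamma_w\le\sigma_\mP(z^*)-p_w^Tz^*$, that is, if its discount does not exceed its slack. A working set is valid if all its columns are. An undiscounted atom $(p_i,0)$ is always valid.

Let $B(W)=\{i:(p_i,0)\notin W\}$. We track the objective error and the \emph{missing mass},
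\[
\err(W)=V(W)-F^*,\qquad \miss(W)=\sum_{i\in B(W)}c_i^*.
\]
Neither increases when $W$ grows.

\begin{property}[Restricted problems]
\label{prop:ws}
The support is contained in $\mA$. Moreover:
\begin{enumerate}
\item[(a)] if $W\subseteq W'$, then $\|z(W)-z(W')\|^2\le2L\,(V(W)-V(W'))$;
\item[(b)] $\err(W)\le\sum_ic_i^*\,(p_i^Tz(W)-\lambda(W))$;
\item[(c)] if $W$ is valid, then $\|z(W)-z^*\|^2\le2L\,\err(W)$, and in particular $\err(W)\ge0$.
\end{enumerate}
\end{property}

\begin{property}[Certificate]
\label{prop:cert}
Let $W$ consist of undiscounted atoms. If
\begin{equation}
\lambda(W)=\sigma_\mP(z(W)),
\label{eq:cert}
\end{equation}
then $x(W)$ minimizes \eqref{eq:main} and $\mA=\{i:p_i^Tz(W)=\lambda(W)\}$. Condition \eqref{eq:cert} holds whenever $W$ contains all active atoms.
\end{property}

This is the gap-safe rule at a point where the gap is zero. It can be checked in one pass.

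\subsection{Discounted gCGM}
\label{sec:method}
The inputs are $s$ and $\gamma\in(0,LR]$. Throughout, $K=LR/\gamma$ and $\ell=\log(2m)$.

\paragraph{Outer loop.}
\begin{enumerate}
\item Start from $W=\{(p_i,0)\}$, where $i$ has the largest score at $-\nabla f(0)$.
\item Let $E=\lfloor\log_2(16K^2)\rfloor+1$. For $j=0,\dots,E-1$, run an epoch with error bound and tolerance
\begin{equation}
Q_j=2^{1-j}LR^2,\qquad \eta_j=\tfrac12\max\{Q_j/R,\ \gamma\}.
\label{eq:schedule}
\end{equation}
\item Let $\widehat W$ consist of the $s$ atoms with the largest scores at $z(W)$, undiscounted. If $\widehat W$ satisfies \eqref{eq:cert}, return $x(\widehat W)$ and the set given by Property \ref{prop:cert}. Otherwise report failure.
\end{enumerate}
Steps 1 and 3 take four passes in total.

\paragraph{Epoch.}
An epoch with inputs $Q,\eta$ has \emph{difficulty} $D=LQ/\eta^2$, and parameters $T,a,M$ specified below. It sets $Z=0$ and repeats the following round until $T$ rounds have been accepted.
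\begin{enumerate}
\item[(i)] With $z=z(W)$ and $B=B(W)$, form the probability distribution
\begin{equation}
\pi_i\propto\exp\big(a\,p_i^T(Z+z)\big),\qquad i\in B.
\label{eq:pi}
\end{equation}
\item[(ii)] Add to $W$, undiscounted, the $M$ atoms of $B$ with the largest $\pi_i$ (all of $B$ if $|B|\le M$). Call the rest of $B$ the \emph{light} atoms, and denote it by $B'$. Each light atom has $\pi_i\le1/M$.
\item[(iii)] Add discounted columns by one of the two rules below.
\item[(iv)] If the round is accepted, add the new $z(W)$ to $Z$.
\end{enumerate}
If $B$ is empty, the round adds no column and is accepted. A round takes one pass, since the largest weights, a weighted average and a weighted sample can all be maintained while reading the atoms.

\paragraph{Averaged rule.}
Add the single column
\begin{equation}
\Big(\sum_{i\in B}\pi_ip_i,\ \ \gamma\big(\pi(B')-\tfrac18\big)\Big),
\label{eq:avg}
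\end{equation}
and accept the round. The parameters are
\[
T=\ceil{16\ell+\sqrt{32\ell D}},\qquad a=\frac{4\ell}{T\eta},\qquad M=8s.
\]

\paragraph{Sampled rule.}
For a set $X$ of atoms, let $\mathrm{Greedy}(X,\gamma,\vartheta,J)$ denote fully corrective gCGM on $X$. Each step adds to $W$ the column $(p_i,\gamma)$, where $i\in X$ has the largest score at $z(W)$. The procedure \emph{settles}, and stops, at the first step that lowers $V(W)$ by at most $\vartheta$. Otherwise it stops after $J$ steps. If $X$ is empty, it settles at once.

Fix $r\ge1$, which trades memory for passes, and $\beta'\in(0,1)$. Put $\Lambda=2+\ell/r$ and
\begin{gather*}
T=\ceil{2\Lambda+(\Lambda^2D)^{1/3}},\qquad a=\frac{r\Lambda}{T\eta},\qquad \nu=\frac{r^2}{2La^2},\\
N=\ceil{2Te^{3r}\big(T^2\ell+\log(1/\beta')\big)},\qquad M=\ceil{sN/\beta'}.
\end{gather*}
Draw $N$ atoms independently from $\pi$, let $X$ be the light ones among them, and run $\mathrm{Greedy}(X,\gamma,\nu/T^2,T^2)$. Accept the round if $V(W)$ has dropped by at most $\nu$ since step (i). If the epoch has not ended after $3T$ rounds, report failure.

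\section{Main results}
\label{sec:main}
The upper bounds rest on three observations.
\begin{itemize}
\item At most $s$ atoms have slack below $\gamma$, so together they carry little of the light weight. Light atoms can therefore be discounted by about $\gamma$ without changing the solution.
\item The discount pushes the scores of light atoms $\gamma$ below $\lambda(W)$, on average over an epoch and up to the tolerance. By Property \ref{prop:ws}(b), this cannot happen to most of the missing mass. That mass must therefore enter the working set in step (ii).
\item By Property \ref{prop:ws}(a), a round either lowers the objective substantially or barely moves the gradient. In the second case, a sample drawn before the round is still representative after it.
\end{itemize}

\begin{lemma}[One epoch]
\label{lem:epoch}
Let $\gamma\le\delta_s$ and $\eta\ge\gamma/2$. Suppose that an epoch starts from a valid $W$ with $\err(W)\le Q$. Then it ends with a valid $W^+$ such that
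\begin{equation}
\err(W^+)+\gamma\,\miss(W^+)\le\eta\,\miss(W).
\label{eq:contract}
\end{equation}
This always holds for the averaged rule. It holds with probability at least $1-6T\beta'$ for the sampled rule.
\end{lemma}

The term $\gamma\,\miss(W^+)$ is what removes the square. Without it we would know only that $\miss(W)\le R$. The tolerance would then have to shrink in proportion to $Q$, and the difficulty would grow to order $K^2$ by the time $Q\approx\gamma^2/L$. With it, the tolerance stays above $\gamma/2$. The difficulty peaks at order $K$, when $Q\approx\gamma R$, and \emph{later epochs become cheaper}.

\begin{theorem}[Deterministic identification]
\label{th:det}
If $\gamma\le\delta_s$, then discounted gCGM with the averaged rule returns a minimizer of \eqref{eq:main} and the active set after
\[
O\big(\sqrt{K\log m}+\log m\,\log(2K)\big)
\]
passes. Each round adds at most $8s+1$ columns to the working set.
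\end{theorem}

\begin{theorem}[Optimal identification]
\label{th:rand}
Let $\gamma\le\delta_s$ and $\beta\in(0,1)$. With probability at least $1-\beta$, a minimizer of \eqref{eq:main} and the active set can be found within either of the following budgets.
\begin{enumerate}
\item[(a)] $O\big(K^{1/3}\log^{2/3}m+\log m\,\log(2K)\big)$ passes, and $sK^{5/3}\beta^{-1}\,\mathrm{polylog}(mK/\beta)$ stored atoms.
\item[(b)] For any $\alpha\in(0,1]$, $O\big(\alpha^{-1}\min\{s,K^{1/3}\}\big)$ passes, and $s\,m^\alpha\,\mathrm{poly}(K,\log m,1/\beta)$ stored atoms.
\end{enumerate}
\end{theorem}

The $K^{1/3}$ bounds are attained by the sampled rule. The $O(s/\alpha)$ bound, which is relevant only for very small $s$, comes from the reweighting scheme of \citet{clarkson}.

\begin{remark}[Safety and unknown margin]
Every answer is checked by \eqref{eq:cert}. A wrong guess of $\gamma$, or an unlucky sample, can cause a reported failure but never a wrong answer. If $\delta_s>0$ is unknown, one can thus try $\gamma=LR,\ LR/2,\ LR/4,\dots$ in turn. The number of passes in each run is bounded in advance. Summing these bounds shows that Theorems \ref{th:det} and \ref{th:rand}(a) hold with $K=\max\{1,LR/\delta_s\}$, and with $\log^2(2K)$ in place of $\log(2K)$.
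\end{remark}

We now show that Theorem \ref{th:rand}(b) cannot be improved. An \emph{algorithm with $S$ bits of memory} knows $f$, $\phi$ and all problem parameters. It reads the atoms in a fixed order in each pass, and retains at most $S$ bits from one atom to the next. It may use unlimited computation, its position in the input, and a random string, at no charge. During its last pass it marks each atom as kept or discarded, on a write-only output. It \emph{screens at resolution $\gamma$} if, with probability at least $2/3$, it keeps the support and discards every atom of slack at least $\gamma$. An algorithm that identifies $\mA$ screens at every positive resolution.

\begin{theorem}[Lower bound]
\label{th:lower}
For all integers $k\ge4$ and even $n\ge2$, there is a family of Lasso problems with $m=2(k+1)n+4$ atoms in dimension $O(k^3\log n)$ such that the following hold.
\begin{enumerate}
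\item[(a)] All problems have the same $y$, with $\|y\|_2\le1$. They have $\lambda_0=1/4$ and satisfy our assumptions with $L=R=1$.
\item[(b)] Each has a unique solution, whose support equals $\mA$ and has $k+2$ elements. All other slacks are at least $1/(64k^3)$.
\item[(c)] Any algorithm that screens this family at resolution $1/(32k^{3/2})$ in at most $k/2-1$ passes has $S+1=\Omega(m/k^3)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Pass complexity]
\label{cor:lower}
Let $0<\gamma\le2^{-12}$ and $s\ge6$. For Lasso problems with $L=R=1$, each statement below holds for infinitely many $m$.
\begin{enumerate}
\item[(a)] Identifying $\mA$ with probability $2/3$ on all problems with $\delta_s\ge\gamma$ requires $\Omega(\min\{s,\gamma^{-1/3}\})$ passes or $\Omega(\gamma m)$ bits.
\item[(b)] Screening all problems at resolution $\gamma$ requires $\Omega(\gamma^{-2/3})$ passes or $\Omega(\gamma^2m)$ bits.
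\end{enumerate}
\end{corollary}

The methods of Theorem \ref{th:rand} belong to this model. Their state is a list of atoms with integer tags, from which all real quantities can be recomputed. A draw from $\pi$ is the maximizer of the log-weights perturbed by Gumbel variables from the random string. In the family of Theorem \ref{th:lower}, an atom is described by $O(\log m)$ bits. So for memory $m^\alpha$, with $\alpha\in(0,1)$ fixed and $m$ at least a sufficiently large power of $sK$, the upper and lower bounds agree at
\[
\Theta\big(\min\{s,K^{1/3}\}\big)\quad\text{passes}.
\]
Corollary \ref{cor:lower}(b) shows that the bound on the number of nearly active atoms is essential to this rate.

\begin{remark}[Practical considerations]
A round computes one inner product per atom, as does the linear minimization oracle of gCGM. The averaged rule also forms one weighted sum and solves one restricted problem. The sampled rule stores far more atoms, so it is useful only when $m$ is much larger than $sK^{5/3}$. Our bounds count passes and memory, and not the time spent on restricted problems. We have not tested either rule numerically.
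\end{remark}

\section{Conclusion}
Gap-based analyses charge support identification the price of optimization to accuracy $\delta^2$. We have shown that it costs no more passes than our bounds give for accuracy of order $\delta$, and that $\delta$ can be replaced by the larger margin $\delta_s$, which stays positive on degenerate problems. The resulting number of passes, $\min\{s,(LR/\delta_s)^{1/3}\}$, is optimal for memory $m^\alpha$.

Some questions remain open. When the memory is only polylogarithmic in $m$, our bounds differ by logarithmic factors. We do not know whether the exponent $1/3$ can be reached while storing only $\widetilde O(s)$ atoms. Finally, our argument counts atoms, so it does not cover infinite atomic sets such as that of the nuclear norm.

\begin{appendices}

\section{Helpful facts}

The first lemma is the usual consequence of smoothness \citep{nesterov04}. A gauge version appears in \citet{sunbach}.

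\begin{lemma}[Gradient error]
\label{lem:coco}
For all $x,x'$,
\[
f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.
\]
\end{lemma}
\begin{proof}
The convex function $\tilde f(u)=f(u)-\nabla f(x)^Tu$ is minimized at $x$. By Assumption \ref{ass:smooth},
\[
\tilde f(x)\le\tilde f(x'+tp_i)\le\tilde f(x')+t\,p_i^T(\nabla f(x')-\nabla f(x))+\tfrac L2t^2.
\]
Minimize the right side over $t\in\R$ and $i$.
\end{proof}

We also use Hoeffding's lemma: if a random variable $Y$ takes values in an interval of length $b$, then $\log\E e^Y\le\E Y+b^2/8$.

In the \emph{pointer chasing} problem, Alice holds a map $\psi_A:[n]\to[n]$ and Bob holds a map $\psi_B:[n]\to[n]$. Put $\psi_j=\psi_A$ for odd $j$ and $\psi_j=\psi_B$ for even $j$. Let $v_0=1$ and $v_j=\psi_j(v_{j-1})$. The goal is to compute the parity of $v_k$.

\begin{lemma}[{\citealp[Theorem 1.2]{myz}}]
\label{lem:pc}
Consider a deterministic protocol with $k-1$ rounds in which Alice speaks first. If it computes the parity of $v_k$ with probability at least $2/3$ over uniformly random $\psi_A,\psi_B$, then it communicates $\Omega(n/k)$ bits.
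\end{lemma}

By averaging over the random string, the same bound holds for protocols with shared randomness that succeed with probability $2/3$ on every input.

\section{Proofs from Section \ref{sec:prelim}}

\begin{lemma}[Basic inequality]
\label{lem:basic}
Let $c$ be any minimizer of $G$ on $W$. Put $z=-\nabla f(x_c)$ and $\lambda=\max_{w\in W}(p_w^Tz+\gamma_w)$. For every $c'\ge0$ with $|c'|\le R$, supported on any finite set of columns,
\[
G(c')\ge V(W)+\sum_wc'_w(\lambda-p_w^Tz-\gamma_w)+\frac1{2L}\|z+\nabla f(x_{c'})\|^2.
\]
\end{lemma}
\begin{proof}
Since $f$ is differentiable and the remaining terms of $G$ are convex, $c$ also minimizes the partly linearized objective
\[
c''\mapsto\phi(|c''|)-\sum_{w\in W}c''_w(p_w^Tz+\gamma_w)
\]
over the same feasible set. Compare $c$ with the vector that puts mass $|c'|$ on a column attaining $\lambda$. This gives
\[
V(W)-f(x_c)-z^Tx_c\le\phi(|c'|)-|c'|\lambda.
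\]
By Lemma \ref{lem:coco},
\[
f(x_c)+z^Tx_c\le f(x_{c'})+z^Tx_{c'}-\frac1{2L}\|z+\nabla f(x_{c'})\|^2.
\]
Add the two inequalities and use the definition of $G(c')$.
\end{proof}

\begin{proof}[Proof of Property \ref{prop:ws}]
For (a), apply Lemma \ref{lem:basic} to $W'$ with $c'=c(W)$. Every term of the sum is nonnegative because $W\subseteq W'$.

For (b), apply it to $W$ with $c'=c^*$ placed on undiscounted atoms, so that $G(c^*)=F^*$.

Now let $W_{\rm all}$ consist of all undiscounted atoms. Since $\phi$ is nondecreasing, any $c$ on $W_{\rm all}$ satisfies $G(c)\ge F(x_c)\ge F^*$. So $c^*$ is a minimizer on $W_{\rm all}$, and Lemma \ref{lem:basic} gives
\[
G(c')\ge F^*+\sum_wc'_w\big(\sigma_\mP(z^*)-p_w^Tz^*-\gamma_w\big)+\frac1{2L}\|z^*+\nabla f(x_{c'})\|^2.
\]
Taking $c'=c(W)$ for a valid $W$ proves (c). Taking $c'=c^*$ gives $\sum_ic_i^*\Delta_i\le0$, so the support lies in $\mA$.
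\end{proof}

\begin{proof}[Proof of Property \ref{prop:cert}]
If \eqref{eq:cert} holds, then Property \ref{prop:ws}(b) gives $\err(W)\le0$. Hence $F(x(W))\le V(W)\le F^*$. By Property \ref{prop:ws}(c), every atom has the same score at $z(W)$ as at $z^*$, which gives the formula for $\mA$.

If $W$ contains all active atoms, then it contains the support, so $\err(W)\le0$. Again the scores at $z(W)$ and $z^*$ agree. The largest score is attained on $\mA$, and hence in $W$.
\end{proof}

\section{Upper bounds from Section \ref{sec:main}}

Number the accepted rounds of an epoch $t=1,\dots,T$. Let $W_t$ be the working set at the end of accepted round $t$, and let $B'_t$ be the set of light atoms in that round. Put $z_t=z(W_t)$, $\lambda_t=\lambda(W_t)$, and
\[
g_{i,t}=p_i^Tz_t-\lambda_t+\gamma\,\mathbf 1[i\in B'_t],\qquad
U_{i,t}=\sum_{t'\le t}g_{i,t'},\qquad
\Phi_t=\sum_{i=1}^me^{aU_{i,t}}.
\]
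Thus $\Phi_0=m$. We use two facts repeatedly.
\begin{enumerate}
\item[(F1)] If $i\notin B'_t$, then $(p_i,0)\in W_t$, and so $g_{i,t}\le0$.
\item[(F2)] Let $B,Z,z$ be as in step (i) of accepted round $t$. An atom $i\in B$ was light in all earlier rounds. Hence $U_{i,t-1}-p_i^TZ$ is the same for all $i\in B$, and $\pi_i\propto\exp(aU_{i,t-1}+a\,p_i^Tz)$ on $B$.
\end{enumerate}
If $B$ is empty, then (F1) gives $\Phi_t\le\Phi_{t-1}$, and the one-round bounds below hold trivially.

\begin{lemma}[Potential bounds missing mass]
\label{lem:pot}
If an epoch starts from $W$ and $\log\Phi_T\le aT\eta$, then \eqref{eq:contract} holds with $W^+=W_T$.
\end{lemma}
\begin{proof}
We have $U_{i,T}\le T\eta$ for all $i$. By (F1), $U_{i,T}\le0$ for $i\notin B(W)$. Therefore $\sum_ic_i^*U_{i,T}\le T\eta\,\miss(W)$. On the other hand, Property \ref{prop:ws}(b) and the inclusion $B(W_T)\subseteq B'_t$ give, for each $t$,
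\[
\sum_ic_i^*g_{i,t}\ge\err(W_t)+\gamma\sum_{i\in B'_t}c_i^*\ge\err(W_T)+\gamma\,\miss(W_T).
\]
Sum over $t$ and divide by $T$.
\end{proof}

The next lemma is a sample compression argument in the style of \citet{lw}.

\begin{lemma}[Greedy on a sample]
\label{lem:sample}
Fix a starting working set, a distribution $\pi$ on the atoms, a set $B'$ of atoms, a discount $\gamma'\ge0$, and $\rho\in(0,1)$. Draw $N$ atoms independently from $\pi$, and let $X$ be those in $B'$. Except with probability $\exp(J\ell-\rho N)$, the following holds. If $\mathrm{Greedy}(X,\gamma',\vartheta,J)$ settles with output $W$, then the set
\[
Y(W)=\big\{i\in B':p_i^Tz(W)+\gamma'-\lambda(W)>2\sqrt{2L\vartheta}\big\}
\]
has $\pi(Y(W))\le\rho$.
\end{lemma}
\begin{proof}
We first show that $X\cap Y(W)=\emptyset$ if the procedure settles. This is clear if $X$ is empty. Otherwise, let the last step add $(p_j,\gamma')$ to $W^-$. By Property \ref{prop:ws}(a), $\|z(W)-z(W^-)\|\le\sqrt{2L\vartheta}$. Atom $j$ has the largest score in $X$ at $z(W^-)$, so every $i\in X$ satisfies
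\[
p_i^Tz(W)\le p_j^Tz(W)+2\sqrt{2L\vartheta}\le\lambda(W)-\gamma'+2\sqrt{2L\vartheta}.
\]
The output is the starting set together with at most $J$ columns of the form $(p_i,\gamma')$. It therefore belongs to a list of at most $(m+1)^J\le e^{J\ell}$ working sets, which is fixed before sampling. For a member $W$ of this list with $\pi(Y(W))>\rho$, all draws miss $Y(W)$ with probability at most $e^{-\rho N}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:epoch} for the averaged rule]
\emph{Validity.} At most $s$ light atoms have slack below $\gamma$, and each has $\pi_i\le1/(8s)$. Hence $\sum_{i\in B}\pi_i\Delta_i\ge\gamma(\pi(B')-1/8)$, and the column \eqref{eq:avg} is valid.

\emph{One round.} Every round is accepted, so round $t$ starts from $z=z_{t-1}$, where $z_0=z(W)$. Since the column \eqref{eq:avg} lies in $W_t$, the definition of $\lambda_t$ gives
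\begin{equation}
\E_\pi\,g_{i,t}\le\gamma/8.
\label{eq:mean}
\end{equation}
Let $\bar\pi_i\propto e^{aU_{i,t-1}}$ on $B$, and put $o_i=p_i^Tz_{t-1}$. By (F2), $\bar\pi_i\propto\pi_ie^{-ao_i}$, so
\[
\log\E_{\bar\pi}\,e^{ag_{i,t}}=\log\E_\pi\,e^{a(g_{i,t}-o_i)}-\log\E_\pi\,e^{-ao_i}.
\]
The numbers $g_{i,t}-o_i$ lie in an interval of length $2\|z_t-z_{t-1}\|+\gamma$. Apply Hoeffding's lemma to the first term and Jensen's inequality to the second. With \eqref{eq:mean}, this gives
\[
\log\E_{\bar\pi}\,e^{ag_{i,t}}\le\frac{a\gamma}8+a^2\Big(\|z_t-z_{t-1}\|^2+\frac{\gamma^2}4\Big).
\]
The right side is nonnegative, and the terms of $\Phi$ outside $B$ do not grow, by (F1). So the right side also bounds $\log(\Phi_t/\Phi_{t-1})$.

\emph{The whole epoch.} By Property \ref{prop:ws}(a) and (c), $\sum_t\|z_t-z_{t-1}\|^2\le2LQ$. Since $\gamma\le2\eta$,
\[
\log\Phi_T\le\ell+\frac{aT\eta}4+2a^2LQ+a^2T\eta^2
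=\ell+\ell+\frac{32\ell^2D}{T^2}+\frac{16\ell^2}{T}\le4\ell=aT\eta.
\]
Lemma \ref{lem:pot} now applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:epoch} for the sampled rule]
\emph{Good rounds.} Put $\rho=e^{-3r}/(2T)$. Call a round good if $X$ contains no atom of slack below $\gamma$, and the conclusion of Lemma \ref{lem:sample} holds for its call to Greedy. Condition on all earlier rounds. Then $\pi$, $B'$ and the working set after step (ii) are fixed. The first requirement fails with probability at most $Ns/M\le\beta'$. The second fails with probability at most $\exp(T^2\ell-\rho N)\le\beta'$. At most $3T$ rounds are run, so all are good with probability at least $1-6T\beta'$. Assume this from now on. Then every column added is valid.

\emph{Termination.} By Property \ref{prop:ws}(c), $V$ drops by at most $Q$ during the epoch. It drops by more than $\nu$ in each rejected round. The number of rejected rounds is therefore at most
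\[
Q/\nu=2\Lambda^2D/T^2\le2T,
\]
and $T$ rounds are accepted within the limit of $3T$.

\emph{One accepted round.} Consider accepted round $t$, and let $z$ be as in its step (i). Property \ref{prop:ws}(a) gives $a\|z_t-z\|\le a\sqrt{2L\nu}=r$. Also $a\gamma\le2r\Lambda/T\le r$. By (F2), there is a constant $C>0$ such that
\[
e^{aU_{i,t}}=C\pi_i\exp\big(a\,p_i^T(z_t-z)+a\gamma\,\mathbf 1[i\in B'_t]\big)\in\big[C\pi_ie^{-r},\ C\pi_ie^{2r}\big],\qquad i\in B.
\]
In particular, $\Phi_t\ge Ce^{-r}$.

Greedy has settled in this round, since otherwise its $T^2$ steps would have lowered $V$ by more than $\nu$. We have $2\sqrt{2L\nu/T^2}=2r/(aT)$. So the set $Y=\{i\in B'_t:ag_{i,t}>2r/T\}$ satisfies $\pi(Y)\le\rho$, and
\[
\sum_{i\in Y}e^{aU_{i,t}}\le Ce^{2r}\rho\le e^{3r}\rho\,\Phi_t=\frac{\Phi_t}{2T}.
\]
By (F1), every atom outside $Y$ has $ag_{i,t}\le2r/T$. Thus
\[
\Phi_t\le e^{2r/T}\Phi_{t-1}+\frac{\Phi_t}{2T}.
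\]

\emph{The whole epoch.} Since $(1-\frac1{2T})^T\ge\frac12$, we obtain $\Phi_T\le2me^{2r}$. Hence $\log\Phi_T\le\ell+2r=r\Lambda=aT\eta$, and Lemma \ref{lem:pot} applies.
\end{proof}

\begin{lemma}[First and last steps]
\label{lem:ends}
The working set of step 1 has $\err(W)\le LR^2/2$. If $\gamma\le\delta_s$, and step 3 starts from a valid $W$ with $\err(W)<\gamma^2/(8L)$, then it returns a minimizer and $\mA$.
\end{lemma}
\begin{proof}
Let $p_i$ be the atom chosen in step 1, and let $\xi=|c^*|\le R$. Then $\xi\nabla f(0)^Tp_i\le\nabla f(0)^Tx^*$. Smoothness and convexity give
\[
V(W)\le f(\xi p_i)+\phi(\xi)\le f(0)+\nabla f(0)^Tx^*+\tfrac L2R^2+\phi(\xi)\le F^*+\tfrac L2R^2.
\]
In step 3, Property \ref{prop:ws}(c) gives $\|z(W)-z^*\|<\gamma/2$. So at $z(W)$, each active atom has a strictly larger score than each atom of slack at least $\gamma$. At most $s$ atoms have slack below $\gamma$. Hence $\widehat W$ contains all active atoms, however ties are broken, and Property \ref{prop:cert} applies.
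\end{proof}

\begin{lemma}[Outer loop]
\label{lem:outer}
Let $\gamma\le\delta_s$. If the conclusion of Lemma \ref{lem:epoch} holds in all epochs before epoch $j$, then its hypotheses hold in epoch $j$. If it holds in all $E$ epochs, then step 3 succeeds. The difficulties satisfy $\sum_jD_j^{1/3}=O(K^{1/3})$ and $\sum_jD_j^{1/2}=O(K^{1/2})$.
\end{lemma}
\begin{proof}
We show by induction that after $j$ epochs, $W$ is valid and
\begin{equation}
\err(W)+\gamma\,\miss(W)\le Q_j.
\label{eq:inv}
\end{equation}
For $j=0$, the left side is at most $LR^2/2+\gamma R\le2LR^2$. Suppose that \eqref{eq:inv} holds for $j$. Then the hypotheses of Lemma \ref{lem:epoch} hold. Since $\err(W)\ge0$, we also have $\miss(W)\le\min\{R,Q_j/\gamma\}$. By \eqref{eq:schedule}, $\eta_j\,\miss(W)\le Q_j/2$. So \eqref{eq:contract} gives \eqref{eq:inv} for $j+1$.

As $2^E>16K^2$, we have $Q_E<\gamma^2/(8L)$, and step 3 succeeds by Lemma \ref{lem:ends}. Finally,
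\[
D_j=\frac{LQ_j}{\eta_j^2}=\min\{2^{j+1},\ 8K^22^{-j}\}\le4K.
\]
Each of the two sums splits, at $2^j=2K$, into an increasing and a decreasing geometric series. This gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
Correctness follows from Lemmas \ref{lem:epoch} and \ref{lem:outer}. The number of passes is
\[
4+\sum_jT_j=O\Big(\ell E+\sqrt\ell\sum_jD_j^{1/2}\Big)=O\big(\ell\log(2K)+\sqrt{K\ell}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rand}]
\emph{The sampled rule.} The values $T_j$ do not depend on $\beta'$. Let $n_0=3\sum_jT_j$ and take $\beta'=\beta/(2n_0)$. By Lemmas \ref{lem:epoch} and \ref{lem:outer}, the method succeeds with probability at least $1-\beta$. It uses at most
\[
n_0+4=O\big(\Lambda^{2/3}K^{1/3}+\Lambda\log(2K)\big)
\]
passes. In every epoch $T=O(\ell K^{1/3})$, so $N\le e^{3r}K\,\mathrm{polylog}(mK/\beta)$. A round stores at most $M+N+T^2=O(sNn_0/\beta)$ further atoms. The total is therefore at most
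\[
se^{3r}K^{5/3}\beta^{-1}\,\mathrm{polylog}(mK/\beta).
\]
Taking $r=1$ proves (a). Taking $r=1+\frac\alpha3\log m$ gives $\Lambda\le2+3/\alpha$ and $e^{3r}=e^3m^\alpha$. As $\log(2K)=O(K^{1/3})$, this proves (b) when $s\ge K^{1/3}$.

\emph{Small $s$.} Let $s<K^{1/3}$, with the same $r$. We replace step 2 by Clarkson's reweighting. Put
\[
\zeta=\frac{\gamma^2}{16LR},\qquad\vartheta=\frac{\zeta^2}{8L},\qquad
J=\Big\lfloor\frac{LR^2}{2\vartheta}\Big\rfloor+1=O(K^4),\qquad T=\ceil{s\Lambda},\qquad\rho=\frac{e^{-r}}T.
\]
Give every atom weight $1$, and run $T$ rounds of the following form. Draw a sample $X$ of $\ceil{(J\ell+\log(T/\beta))/\rho}$ atoms in proportion to the weights. Run $\mathrm{Greedy}(X,0,\vartheta,J)$, which settles because $0\le\err(W)\le LR^2/2$ throughout. Call atom $i$ violated if $p_i^Tz(W)-\lambda(W)>\zeta$, and multiply the weights of the violated atoms by $e^r$. A weight can be recomputed from the earlier working sets when its atom is read, so each round takes one pass.

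Apply Lemma \ref{lem:sample} with $B'$ the set of all atoms. With probability at least $1-\beta$, the violated atoms carry at most a fraction $\rho$ of the weight in every round. The final total weight is then at most $m(1+1/T)^T\le em$.

Suppose that every round violated some active atom. Since $|\mA|\le s$, one of them would end with weight at least $e^{rT/s}\ge e^{r\Lambda}=2me^{2r}>em$, which is impossible. So in some round no active atom is violated. From that round on, $\err(W)\le R\zeta<\gamma^2/(8L)$ by Property \ref{prop:ws}(b). Step 3 then succeeds by Lemma \ref{lem:ends}. This takes $T+4=O(s/\alpha)$ passes and stores $m^\alpha\,\mathrm{poly}(K,\log m,1/\beta)$ atoms.
\end{proof}

\section{Lower bounds from Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We build one Lasso problem for each pointer chasing input $(\psi_A,\psi_B)$.

\paragraph{The atoms.}
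Fix unit vectors $b_1,\dots,b_n\in\R^{d_0}$ with $|b_v^Tb_{v'}|\le1/(12k)$ for $v\ne v'$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for some $d_0=O(k^2\log n)$.

We work in $(\R^{d_0})^{k+1}\times\R^3$, with blocks numbered $0,\dots,k$. Let $u_{j,v}$ be the vector $b_v$ placed in block $j$. Let $e_0,e_+,e_-$ be the standard basis of the last factor. Write $\chi(v)=+$ for even $v$ and $\chi(v)=-$ for odd $v$, and put $\chi^*=\chi(v_k)$. Set
\[
\omega=\frac1{16k^3},\qquad h=\omega k^{3/2},\qquad\theta=\frac{1/2-h}{1/2-\omega}\in(0,1).
\]
The atoms are the following vectors and their negatives:
\begin{align*}
p_{j,v}&=\tfrac12\big(e_0+u_{j-1,v}-u_{j,\psi_j(v)}\big),&&1\le j\le k,\ v\in[n],\\
p_{k+1,v}&=\tfrac12\big(e_0+u_{k,v}-k^{-1/2}e_{\chi(v)}\big),&&v\in[n],\\
q_\pm&=\tfrac12\big(\theta e_0+e_\pm\big).
\end{align*}
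There are $2(k+1)n+4$ of them. Their Euclidean norms are at most $1$, so we may take $L=1$. We call $q_{\chi^*}$ and $p_{j,v_{j-1}}$, for $1\le j\le k+1$, the \emph{path atoms}.

\paragraph{The scores.}
Let $\mu_j=\omega(2k+1-j)$, so that $0<\mu_j\le3k\omega$ for $0\le j\le k$. Define
\[
z^*=\big(\tfrac12-\omega\big)e_0+\sum_{j=0}^k\mu_ju_{j,v_j}+h\,e_{\chi^*}.
\]
The scores at $z^*$ are as follows.
\begin{itemize}
\item Every path atom has score $1/4$. Indeed, $\mu_{j-1}-\mu_j=\omega$, $\mu_k-k^{-1/2}h=\omega$, and $\theta(\frac12-\omega)+h=\frac12$.
\item The atom $q_\chi$ with $\chi\ne\chi^*$ has score $1/4-h/2$.
\item Consider $p_{j,v}$ with $v\ne v_{j-1}$. Then $u_{j-1,v}^Tz^*\le\mu_{j-1}/(12k)\le\omega/4$. Every $u_{j',v'}$ has score at least $-\omega/4$, and $e_\pm^Tz^*\ge0$. So $p_{j,v}$ has score at most $\frac12(\frac12-\omega+\frac\omega2)=\frac14-\frac\omega4$.
\item Each $p_{j,v}$ has score at least $\frac12(\frac12-\omega-6k\omega)\ge0$, and $q_\pm$ have positive scores. So the negated atoms have scores at most $0$.
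\end{itemize}

\paragraph{The solution.}
Put $c_0=2h$, $c_{k+1}=4\omega k^2$, and $c_j=c_{j+1}+2\mu_j$ for $j=k,\dots,1$. Define
\[
x^*=c_0q_{\chi^*}+\sum_{j=1}^{k+1}c_jp_{j,v_{j-1}},\qquad y=x^*+z^*.
\]
For $1\le j\le k$, block $j$ of $x^*$ is $\frac12(c_{j+1}-c_j)b_{v_j}=-\mu_jb_{v_j}$. The coordinate of $x^*$ along $e_{\chi^*}$ is $\frac12(c_0-k^{-1/2}c_{k+1})=-h$. These terms cancel against $z^*$, leaving
\[
y=\Big(\frac12-\omega+\frac{\theta c_0}2+\frac12\sum_{j=1}^{k+1}c_j\Big)e_0+\Big(\mu_0+\frac{c_1}2\Big)u_{0,1}.
\]
This vector does not depend on $(\psi_A,\psi_B)$.

For $j\ge1$ we have $\mu_j\le2k\omega$, and hence $c_j\le8\omega k^2$. As $k\ge4$,
\[
\sum_{j=0}^{k+1}c_j\le2\omega k^{3/2}+8\omega k^2(k+1)\le\frac{11}{16},
\qquad\|y\|_2\le\frac{27}{32}+5\omega k^2<1.
\]
Let $f(x)=\frac12\|x-y\|_2^2$, so that $z^*=-\nabla f(x^*)$. For any nonnegative coefficients $c'$ on the atoms, expanding the square gives
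\[
\Big(f(x_{c'})+\frac{|c'|}4\Big)-\Big(f(x^*)+\frac14\sum_jc_j\Big)
=\frac12\|x_{c'}-x^*\|_2^2+\sum_ic'_i\Big(\frac14-p_i^Tz^*\Big).
\]
The right side is nonnegative. It vanishes only if $c'$ is supported on path atoms and $x_{c'}=x^*$. The path atoms are linearly independent, as one sees by inspecting blocks $0,1,\dots,k$ in turn. So $(c_j)$ is the unique optimal coefficient vector, and we may take $R=1$.

All $c_j$ are positive, so the support and the active set both consist of the $k+2$ path atoms. Every other slack is at least $\omega/4=1/(64k^3)$. This proves (a) and (b).

\paragraph{The reduction.}
Alice can construct the atoms $\pm p_{j,v}$ for odd $j\le k$. Bob can construct all the others, including $q_\pm$. Order the atoms with Alice's first.

Suppose that an algorithm with $S$ bits of memory screens at resolution $1/(32k^{3/2})=h/2$ in $t\le k/2-1$ passes. The players simulate it with shared randomness, sending its memory whenever the owner of the next atom changes. This takes $2t-1$ messages, the first from Alice.

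With probability at least $2/3$, the algorithm keeps $q_{\chi^*}$, which is in the support, and discards the other atom $q_\chi$, whose slack is $h/2$. Bob sees both marks, and announces the parity of $v_k$ in one more bit. The protocol has $2t\le k-2$ messages and at most $k(S+1)$ bits. Lemma \ref{lem:pc} gives $S+1=\Omega(n/k^2)=\Omega(m/k^3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
For (a), take $k=\min\{s-2,\lfloor(64\gamma)^{-1/3}\rfloor\}\ge4$ and $n$ large. By Theorem \ref{th:lower}(b), every problem in the family has $\delta_s\ge1/(64k^3)\ge\gamma$. An algorithm that identifies $\mA$ screens at every positive resolution. By Theorem \ref{th:lower}(c), it uses more than $k/2-1$ passes or $\Omega(m/k^3)$ bits, and $m/k^3\ge\gamma m$.

For (b), take $k=\lfloor(32\gamma)^{-2/3}\rfloor\ge4$ and $n$ large. Then $\gamma\le1/(32k^{3/2})$, so screening at resolution $\gamma$ implies screening at the resolution of Theorem \ref{th:lower}(c). Finally, $m/k^3\ge\gamma^2m$.
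\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Assadi et~al.(2019)]{akz}
Assadi, S., Karpov, N., and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. In \emph{PODS}. arXiv:1903.05617.

\bibitem[Ben~Amor et~al.(2006)]{benamor}
Ben~Amor, H., Desrosiers, J., and Val\'erio~de Carvalho, J.~M. (2006). Dual-optimal inequalities for stabilized column generation. \emph{Operations Research}, 54(3).

\bibitem[Bomze et~al.(2020)]{bomze}
Bomze, I.~M., Rinaldi, F., and Zeffiro, D. (2020). Active set complexity of the away-step Frank--Wolfe algorithm. \emph{SIAM Journal on Optimization}, 30(3).

\bibitem[Carmon et~al.(2021)]{carmon}
Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Thinking inside the ball: Near-optimal minimization of the maximal loss. In \emph{COLT}. arXiv:2105.01778.

\bibitem[Clarkson(1995)]{clarkson}
Clarkson, K.~L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2).

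\bibitem[Ding et~al.(2020)]{kfw}
Ding, L., Fan, J., and Udell, M. (2020). $k$FW: A Frank--Wolfe style algorithm with stronger subproblem oracles. arXiv preprint.

\bibitem[El~Ghaoui et~al.(2012)]{elghaoui}
El~Ghaoui, L., Viallon, V., and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. \emph{Pacific Journal of Optimization}, 8:667--698.

\bibitem[Feigenbaum et~al.(2009)]{feigenbaum}
Feigenbaum, J., Kannan, S., McGregor, A., Suri, S., and Zhang, J. (2009). Graph distances in the data-stream model. \emph{SIAM Journal on Computing}, 38(5):1709--1727.

\bibitem[Fercoq et~al.(2015)]{fercoq}
Fercoq, O., Gramfort, A., and Salmon, J. (2015). Mind the duality gap: Safer rules for the Lasso. In \emph{ICML}. arXiv:1505.03410.

\bibitem[Garber(2020)]{garber}
Garber, D. (2020). Revisiting Frank--Wolfe for polytopes: Strict complementarity and sparsity. In \emph{NeurIPS}. arXiv:2006.00558.

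\bibitem[Johnson and Guestrin(2015)]{blitz}
Johnson, T.~B. and Guestrin, C. (2015). Blitz: A principled meta-algorithm for scaling sparse optimization. In \emph{ICML}.

\bibitem[Karmarkar et~al.(2026)]{kos}
Karmarkar, I., O'Carroll, L., and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

\bibitem[Littlestone and Warmuth(1986)]{lw}
Littlestone, N. and Warmuth, M.~K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

\bibitem[Mao et~al.(2025)]{myz}
Mao, X., Yang, G., and Zhang, J. (2025). Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. In \emph{ITCS}. Theorem numbers refer to arXiv:2411.10996.

\bibitem[Massias et~al.(2017)]{massias}
Massias, M., Gramfort, A., and Salmon, J. (2017). From safe screening rules to working sets for faster Lasso-type solvers. arXiv:1703.07285.

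\bibitem[Ndiaye et~al.(2020)]{ndiaye}
Ndiaye, E., Fercoq, O., and Salmon, J. (2020). Screening rules and its complexity for active set identification. arXiv:2009.02709.

\bibitem[Nesterov(2004)]{nesterov04}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Nesterov(2005)]{nesterov05}
Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103(1).

\bibitem[Nisan and Wigderson(1993)]{nw}
Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1).

\bibitem[Nutini et~al.(2019)]{nutini}
Nutini, J., Schmidt, M., and Hare, W. (2019). ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern? \emph{Optimization Letters}, 13.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin}
Rakhlin, A. and Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. In \emph{NeurIPS}.

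\bibitem[Sun and Bach(2020)]{sunbach}
Sun, Y. and Bach, F. (2020). Safe screening for the generalized conditional gradient method. arXiv:2002.09718.

\bibitem[Wang and Abernethy(2018)]{wang}
Wang, J.-K. and Abernethy, J. (2018). Acceleration through optimistic no-regret dynamics. In \emph{NeurIPS}.

\bibitem[Yehudayoff(2020)]{yehudayoff}
Yehudayoff, A. (2020). Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 29(4).

\end{thebibliography}

\end{document}
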